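\documentclass[review]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Erl}{\mathrm{Erl}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Pn}{\mathbb{P}_{\mathrm{nslb}}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\begin{frontmatter}

\title{Erlang Bounds for Battery Swapping and Charging Stations\\ with Arbitrary Charging-Time Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a battery swapping and charging station (BSCS), a finite queue of electric vehicles (EVs) is synchronized with a closed loop of batteries. We bound the worst-case blocking probability of this mixed queueing network over all charging-time distributions with a given mean. Consider a station with Poisson arrivals, room for $N$ EVs, $S$ swapping servers, $C$ chargers, $B$ batteries and i.i.d.\ charging times. For exponential swapping times, we prove that the worst-case fraction of throughput lost to battery shortage lies between Erlang's loss formula with $\min\{B,C\}$ servers and the same formula with $\min\{B-S,C\}-N-1$ servers. The bounds hold at every finite size. They solve the distribution-free planning problem to within $N+1$ chargers and $N+S+1$ batteries, for every load and every blocking target. For swapping times with increasing failure rate, we obtain the same planning rule with a margin that is logarithmic in the load and in the inverse target. For networks of stations with exponential swapping times, ample chargers and Markovian battery routing, we prove a product-form lower bound on the throughput of every station.
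\end{abstract}

\begin{keyword}
Battery Swapping and Charging Station, Mixed Queueing Network, Erlang Loss Formula, Insensitive Bounds, Capacity Planning.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Battery swapping lets an electric vehicle (EV) refuel in minutes, because charging takes place after the vehicle has left. At a battery swapping and charging station (BSCS), the EV hands in a depleted battery (DB) and drives off with a fully-charged battery (FB). The price of this speed is a stock of spare batteries and chargers, which must be bought before the station opens. At that point little is known about the charging time beyond its mean, since it varies with the residual charge, age and temperature of the batteries. A planner therefore needs to know \textit{how many batteries and chargers guarantee a given quality-of-service (QoS), whatever the charging-time distribution turns out to be}.

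\subsection{Prior Work on the Model}

Tan, Sun, Wu and Tsang \cite{tan} model a BSCS as a mixed queueing network (MQN) with room for $N$ EVs, $S$ swapping servers (SSs), $C$ chargers and $B$ batteries. EVs arrive at rate $\lambda$, swapping times are exponential, and charging times are exponential with rate $\mu$. Their main theorem states that, as $B\to\infty$, the blocking probability tends to $\max\{\Pn,1-C\mu/\lambda\}$, where $\Pn$ is the blocking probability of a station that never lacks FBs. They base a three-stage planning scheme on this limit.

Two numerical observations support the use of that scheme in practice. First, the limit is nearly reached once $B$ is slightly larger than $C$. Second, in one configuration, replacing both exponential distributions by truncated normal ones changes the blocking probability by less than $7\%$. Neither observation comes with a guarantee. The MQN is not a product-form network, so the classical insensitivity theorems do not apply to it.

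\subsection{Contribution and Organization of This Paper}

This paper gives guarantees for finite stations and arbitrary charging-time distributions. Arrivals are Poisson throughout.

\begin{enumerate}
\item \textbf{Worst-Case Analysis.} For exponential swapping times, we enclose the worst-case blocking probability between two values of Erlang's formula at the same load. Their numbers of servers differ by at most $N+S+1$ (Theorem \ref{thm:main}). For swapping times with increasing failure rate (IFR), we obtain a similar enclosure, with an additive error that is exponentially small in the number of reserve batteries and chargers (Theorem \ref{thm:ifr}). This class includes deterministic times and the truncated normal times of \cite{tan}.

\item \textbf{Capacity Planning.} Inverting Erlang's formula gives a design that meets the QoS target for every charging-time distribution with the given mean. With exponential swaps, no design with this guarantee and the same $N$ and $S$ saves more than $N+1$ chargers or $N+S+1$ batteries. With IFR swaps, the margin is logarithmic (Corollary \ref{cor:plan}).

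\item \textbf{Networks of Stations.} Suppose that swaps are exponential, chargers are ample, and batteries are routed among stations by a Markov chain. We prove that a product-form network with boundedly fewer batteries bounds the throughput of each station from below, for arbitrary charging and transport times of finite mean (Theorem \ref{thm:net}).
\end{enumerate}

The main difficulty is that the stream of DBs is in general neither Poisson nor renewal, and it reacts to the battery stock. We join a Poisson past to the true future and move the junction backward in time. A bounded batch of swaps, carried along at the junction, absorbs the memory of the EV-queue. A bounded reserve of batteries pays for that batch.

Sec.\ \ref{sec:lit} reviews the literature and Sec.\ \ref{sec:model} defines the model. The results are stated in Sec.\ \ref{sec:results} and proved in Sec.\ \ref{sec:proof}. Sec.\ \ref{sec:num} evaluates them on the example of \cite{tan}, and Sec.\ \ref{sec:concl} concludes.

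\section{Literature Review}\label{sec:lit}

The related work falls into three streams.

The first stream concerns the \textit{evaluation} and \textit{planning} of BSCSs. Sloothaak \textit{et al.}\ \cite{sloothaak} derive square-root provisioning rules for networks with instantaneous swaps and exponential charging, and examine other charging distributions by simulation. Krivulin and Garg \cite{krivulin} treat constant swapping and charging times. Ai \textit{et al.}\ \cite{ai} size a centrally charged battery stock by a normal approximation. Cheng and Yao \cite{cheng} study optimal control and approximate general charging times by phase-type ones.

The second stream concerns \textit{insensitivity} and \textit{product-form bounds}. With Poisson input, Erlang's formula holds for every holding-time distribution \cite{sevastyanov}, and an analogous statement holds for closed networks \cite{zachary}. For other inputs, the usual tools are peakedness approximations and scaling limits \cite{whitt84,wang}. Replacing a subsystem by a flow-equivalent server is exact in product-form networks \cite{chandy} and is a common heuristic elsewhere. Our results show that this heuristic becomes a guarantee for the MQN once a bounded reserve is added. The closest rigorous approach modifies a network until it has product form \cite{vandijk}; see \cite{hopp} for bounds on exponential assembly queues. Such modifications typically stop a server whenever another queue is full, and so give up a fraction of its capacity. Our bound instead gives up a fixed number of chargers, however many there are.

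The third stream supplies our \textit{comparison tools}. Lemma \ref{lem:mono} is the standard monotonicity of queueing networks \cite{shanthikumar}. The proof of Lemma \ref{lem:concave} propagates a definite kernel, as in Liggett's comparison inequality for exclusion processes \cite[Ch.\ VIII]{liggett}. Lemma \ref{lem:cx} is a convex concentration inequality of the kind proved in \cite{klein}. We include proofs of these three tools but claim no novelty for them. The low variability of the output of finite birth--death queues was studied in \cite{nazarathy}. Ratios of blocking probabilities appear as relative costs in \cite{krishnan}, and the distributions in our lower bound are the $H_2^*$ distributions of \cite{whitt05}. We are not aware of earlier bounds for the MQN that hold for all charging-time distributions and are tight up to a load-independent number of batteries and chargers.

\section{The Mixed Queueing Network}\label{sec:model}

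\subsection{Assumptions and Notations}

EVs arrive according to a Poisson process with rate $\lambda$ and are blocked if $N$ EVs are present, where $N\ge S\ge1$. A swap starts as soon as a waiting EV, an idle SS and an unassigned FB are available. Swapping times are positive and i.i.d., with distribution $F$ and mean $1/\nu$. When a swap ends, the EV leaves and its DB queues for one of the $C$ chargers. Charging times are i.i.d., with distribution $G$ on $[0,\infty)$ and mean $1/\mu\in(0,\infty)$. Arrivals, swapping times and charging times are mutually independent. The station starts with no EVs and $B$ FBs. For exponential $F$ and $G$, this is the Markov chain of \cite{tan}.

\begin{definition}[\textbf{Free Queue}]
The free queue is the EV-queue with an unlimited supply of FBs. We write $A^0(t)$ for its number of departures by time $t$. Its throughput is $\theta=\lambda(1-\Pn)$, and $a=\theta/\mu$ is the load that it offers to the chargers.
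\end{definition}

Erlang's loss formula is
\[
\Erl(k,a)=\frac{a^k/k!}{\sum_{j=0}^k a^j/j!}\quad(k\ge0),\qquad \Erl(k,a)=1\quad(k<0).
\]
We write $\Poi(y)$ for a Poisson variable with mean $y$.

\subsection{Performance Metric: Worst-Case Blocking Probability}

Let $A(t)$ be the number of swaps completed by time $t$. The throughput is $T_G=\liminf_{t\to\infty}\E A(t)/t$, and the blocking probability is $\Pb_G=1-T_G/\lambda$. The part $\Pn$ cannot be removed by buying batteries or chargers. We therefore measure the \textit{excess blocking} and its worst case,
\[
\Delta_G=\frac{\Pb_G-\Pn}{1-\Pn}=1-\frac{T_G}{\theta},\qquad \Delta^*=\sup_G\Delta_G ,
\]
where the supremum is over all distributions with mean $1/\mu$.

\section{Distribution-Free Analysis and Capacity Planning}\label{sec:results}

\subsection{Exponential Swapping Times}

Let $\nu_n=\nu\min\{n,S\}$, and let $P_n$ be the blocking probability of the free queue when its capacity is $n$. Thus $P_N=\Pn$ and
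\begin{equation}\label{eq:Pn}
P_0=1,\qquad \frac1{P_n}=1+\frac{\nu_n}{\lambda P_{n-1}} .
\end{equation}
Since $\nu_n$ is nondecreasing, induction shows that $P_n$ is nonincreasing. Hence the \textit{reserve}
\begin{equation}\label{eq:R}
R=1+\Big\lceil\sum_{n=0}^{N-1}\frac{P_N}{P_n}\Big\rceil
\end{equation}
is at most $N+1$.

\begin{theorem}\label{thm:main}
Let the swapping times be exponential. For all $\lambda,\nu,\mu,N,S,C$ and $B$, with $R\le N+1$ given by \eqref{eq:R},
\[
\Erl\big(\min\{B,C\},\,a\big)\ \le\ \Delta^*\ \le\ \Erl\big(\min\{B-S,C\}-R,\,a\big).
\]
\end{theorem}

All three theorems of this section are proved in Sec.\ \ref{sec:proof}.

Theorem \ref{thm:main} has two consequences for the scheme of \cite{tan}. First, it gives a worst-case counterpart of the quick convergence observed there. Already $B=C+S$ achieves $\Delta^*\le\Erl(C-R,a)$, and no number of batteries achieves less than $\Erl(C,a)$. Second, the threshold $C>a$ is not robust. With exponential charging it makes the excess blocking vanish as $B\to\infty$, but the worst-case excess blocking stays at or above $\Erl(C,a)$.

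\subsection{IFR Swapping Times}

The distribution $F$ is IFR if the remaining duration of a swap is stochastically nonincreasing in its age. Constants and all distributions with a log-concave density are IFR.

\begin{theorem}\label{thm:ifr}
Let $F$ be IFR. There are constants $c_1,c_2>0$, depending only on $\lambda,N,S$ and $F$, such that for all $\mu,C,B$ and every integer $R\ge1$,
\[
\Erl\big(\min\{B,C\},\,a\big)\ \le\ \Delta^*\ \le\ \Erl\big(\min\{B-S,C\}-R,\,a\big)+c_1e^{-c_2R}.
\]
The lower bound holds for every $F$.
\end{theorem}

\begin{remark}
The upper bound needs some assumption on $F$. Take $N=S=1$ and choose $F$ so that the renewal process $A^0$ has a finite squared coefficient of variation $c^2>1$. With deterministic charging, at most $B$ swaps end in any interval of length $1/\mu$. Lemma \ref{lem:mono} below then gives $T_G/\mu\le\E\min\{B,1+A^0(1/\mu)\}$. Let $B=C=\lceil a+\beta\sqrt a\rceil$ and $\mu\to0$. By the central limit theorem, $\liminf\sqrt a\,\Delta_G\ge\E(c\zeta-\beta)^+$, where $\zeta$ is standard normal with density $\phi$ and distribution function $\Phi$. For $R=\lceil\log^2a\rceil$, the upper bound multiplied by $\sqrt a$ tends to $\phi(\beta)/\Phi(\beta)$ \cite{jagerman}, which is smaller when $\beta$ is large.
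\end{remark}

\subsection{Determining $C$ and $B$}

For a target $\varepsilon\in(0,1)$, let $k_\varepsilon=\min\{k:\Erl(k,a)\le\varepsilon\}$.

\begin{corollary}\label{cor:plan}
Fix $N$ and $S$. Every design with $\Delta^*\le\varepsilon$ has $C\ge k_\varepsilon$ and $B\ge k_\varepsilon$. Conversely, $\Delta^*\le\varepsilon$ holds with $B=C+S$ and
\begin{itemize}
\item $C=k_\varepsilon+R\le k_\varepsilon+N+1$, with $R$ from \eqref{eq:R}, if $F$ is exponential;
\item $C=k_\varepsilon+1+\max\big\{1,\lceil c_2^{-1}\log(c_1(1+a)/\varepsilon)\rceil\big\}$, if $F$ is IFR.
\end{itemize}
\end{corollary}
\begin{proof}
Only the last case is not immediate. Erlang's recursion and the inequality $k\ge a(1-\Erl(k,a))$ give
\[
\frac1{\Erl(k+1,a)}=1+\frac{k+1}{a\,\Erl(k,a)}\ge\frac{1+1/a}{\Erl(k,a)} .
\]
The two terms in Theorem \ref{thm:ifr} are therefore at most $\varepsilon a/(1+a)$ and $\varepsilon/(1+a)$.
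\end{proof}

Stage-II and Stage-III of \cite{tan}, which choose $C$ and $B$, thus reduce to one inversion of Erlang's formula. All four parameters can be planned for a target on $\sup_G\Pb_G$ by applying the corollary to each $(N,S)$ and keeping the cheapest design. With exponential swaps and linear costs, the result exceeds the optimal cost by at most the price of $N^*+1$ chargers and $N^*+S^*+1$ batteries, where $N^*$ and $S^*$ belong to an optimal design.

\subsection{Networks of Stations}

Consider $M$ stations with independent Poisson arrivals and exponential swapping times. Station $i$ has parameters $\lambda_i,\nu_i,N_i,S_i$, free throughput $\theta_i$ and reserve $R_i$ from \eqref{eq:R}. Chargers are ample. A DB removed at station $i$ makes a \textit{trip}, which includes charging and transport, and reappears as an FB at station $j$ after a time $\sigma\ge0$. The pairs $(j,\sigma)$ are drawn independently from a distribution $\Gamma_i$, under which $\sigma$ has a finite mean.

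Assume that the routing matrix $(q_{ij})$ is irreducible, with stationary vector $v$. Put $\bar\sigma=\sum_iv_i\E_{\Gamma_i}\sigma$ and define $H_k$ by
\[
\sum_{k\ge0}H_ky^k=e^{\bar\sigma y}\prod_{i=1}^M\Big(1-\frac{v_iy}{\theta_i}\Big)^{-1}.
\]
The network starts with no EVs and $B$ FBs, of which at least $S_i$ are at station $i$.

\begin{theorem}\label{thm:net}
In this network, suppose that $K=B-\sum_i(S_i+R_i)\ge1$. Then the throughput of each station $i$ is at least $v_iH_{K-1}/H_K$.
\end{theorem}

This is the throughput of the closed product-form network with $K$ batteries in which station $i$ is replaced by one exponential server of rate $\theta_i$. We do not claim a matching converse for $M>1$.

\section{Proof of Theorems \ref{thm:main}--\ref{thm:net}}\label{sec:proof}

The proof has five steps. Step 1 bounds the MQN by a pool of batteries driven by the free queues. Step 2 shows that the value of a batch of demands is concave in its size. Step 3 moves the junction between a Poisson past and the true future. Step 4(a) and Step 4(b) choose the batch for exponential and IFR swaps, respectively. Step 5 proves the lower bound on $\Delta^*$. A single station is the case $M=1$, with charges as trips.

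\subsection{Step 1: Reduction to a Battery Pool}

Each station performs three kinds of \textit{tasks}: admissions, swaps and charges. An admission is the wait for the next EV while there is room, so its duration is exponential with rate $\lambda$. Tasks of each kind take their durations, and their destinations if any, from their own i.i.d.\ list in the order in which they start.

Let $U$ and $Q$ count started and completed tasks. A \textit{schedule} must satisfy
\begin{equation}\label{eq:sched}
\begin{aligned}
U_{\rm adm}&\le\min\{Q_{\rm adm}+1,\ Q_{\rm swap}+N\},\\
U_{\rm swap}&\le\min\{Q_{\rm adm},\ Q_{\rm swap}+S,\ Q_{\rm chg}+B\},\\
U_{\rm chg}&\le\min\{Q_{\rm swap},\ Q_{\rm chg}+C\},
\end{aligned}
\end{equation}
with each start justified by completions of tasks that started before it. In a network, the constraint involving $C$ is dropped, and $Q_{\rm chg}+B$ is replaced by the initial stock plus the number of trips completed to the station. For the free queue, the constraints involving charges are dropped. The MQN and the free queue start every task as early as allowed.

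\begin{lemma}\label{lem:mono}
With the same lists, the MQN completes every task no later than any other schedule. Shortening durations delays no task of the MQN, and lengthening one duration by $y$ delays no task by more than $y$. The same holds for the free queue.
\end{lemma}
\begin{proof}See \ref{app:reduction}.\end{proof}

\begin{definition}[\textbf{Battery Pool}]
A pool is a fixed set of batteries, each in a state $(i,r)$, meaning that it will be available at station $i$ after time $r\ge0$. The state $(i,0)$ is called idle and is written $i$. A demand sequence $\omega$ is a finite set of distinct epochs, each labelled with a station. A demand at station $i$ is served if a battery is idle there, and is lost otherwise. The serving battery is dispatched, which means that its state is redrawn independently from $\Gamma_i$.
\end{definition}

Fix the station $i_0$ whose throughput is to be bounded. A dispatch from station $i$ earns the reward $w_i=\ind\{i=i_0\}$. Let $V(z;\omega)$ be the expected total reward from the initial configuration $z$.

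\begin{lemma}\label{lem:pool}
Take a pool of $\min\{B-S,C\}\ge1$ batteries for a single station, or of $B-\sum_iS_i$ batteries for a network. Let $\omega_t$ consist of the departures in $(0,t]$ from independent, initially empty free queues. There is a configuration $z_0$ with all batteries idle such that, for every $t$, the expected number of swaps at $i_0$ by time $t$ is at least $\E V(z_0;\omega_t)$.
\end{lemma}
\begin{proof}See \ref{app:reduction}.\end{proof}

\subsection{Step 2: Concavity in a Batch of Demands}

The function $V$ is bounded and symmetric in the batteries. Below we suppress $\omega$, display the states of one or two batteries, and let $z$ stand for the others. A measure in place of a state means integration in that argument.

\begin{lemma}\label{lem:concave}
There is a constant $D$, depending only on the routing matrix and equal to $1$ if $M=1$, such that for every demand sequence:
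\begin{enumerate}
\item[(a)] $V$ is nonincreasing in each remaining time $r$, and $V(i,z)\le V(j,z)+D$ for all stations $i,j$;
\item[(b)] the gain $g_i(z)=w_i+V(\Gamma_i,z)-V(i,z)$ of a dispatch lies in $[0,D]$;
\item[(c)] $V(\alpha,\alpha,z)\le0$ for every finite signed measure $\alpha$ of total mass zero.
\end{enumerate}
\end{lemma}
\begin{proof}See \ref{app:concave}.\end{proof}

By (b), deleting a demand lowers $V$ by an amount in $[0,D]$. By (a), inserting an interval without demands does not lower $V$.

Split the pool into $K$ \textit{reference} batteries and a reserve of $R_i$ batteries idle at each station $i$. For a single station $K=\min\{B-S,C\}-R$. We may assume that $K\ge1$, since otherwise the upper bounds are trivial.

The \textit{reference network} consists of the $K$ reference batteries driven by independent Poisson demands with rates $\theta_i$. It is a closed network of exponential single-server nodes and infinite-server nodes. Such a network has a stationary regime in which the occupancies have the usual product form and depend on the trip durations only through their means \cite[Theorem 2 and Example 1]{zachary}. In that regime it earns reward at the rate
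\begin{equation}\label{eq:Theta}
\Theta=v_{i_0}H_{K-1}/H_K,\qquad\text{which equals }\theta\big(1-\Erl(K,a)\big)\text{ if }M=1 .
\end{equation}

For $x\in\mathbb Z_+^M$, define $W(x;\omega)$ as the expected total reward of the following experiment. The reference batteries start in their stationary distribution and the reserve is idle. At time $0$, a \textit{batch} of $x_i$ idle batteries is dispatched from each station $i$, or all of them if there are fewer. The whole pool then serves $\omega$. For $x\in\mathbb R_+^M$, define $W$ by multilinear interpolation, that is, by rounding the coordinates independently and without bias.

Then
\begin{equation}\label{eq:W}
W(\cdot\,;\omega)\text{ is nondecreasing, $D$-Lipschitz and concave in each coordinate.}
\end{equation}
To see this, condition on the initial configuration. The increments in $x_i$ are averages of $g_i$ until the idle batteries at $i$ run out, and are zero afterwards. While two idle batteries remain, the second difference is an average of $V(\alpha,\alpha,z)$ with $\alpha=\Gamma_i-\delta_i$, which is nonpositive. Interpolation preserves these properties.

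\subsection{Step 3: Two Comparison Inequalities}

Let $\omega^t$ be the part of $\omega$ after time $t$, shifted back by $t$. We write $|\cdot|$ for the sum of the coordinates and $R$ for the vector $(R_i)$. The next lemma replaces Poisson demand on $(0,t]$ by the true demand, and accounts for the difference in the batch.

\begin{lemma}\label{lem:exchange}
Let $x\in\mathbb R_+^M$ and $t>0$. Let $\omega$ have positive epochs, of which $J_i$ lie in $(0,t]$ and belong to station $i$. Let $Y_i=\Poi(\theta_it)$ be independent, and put $\Xi=\lceil x\rceil+Y+J$. Then
\[
\E W(x+Y;\omega)\ \ge\ \Theta t+W(x+J;\omega^t)-D\,\E\big[|\Xi|\,\ind\{\Xi\not\le R\}\big].
\]
\end{lemma}
\begin{proof}See \ref{app:exchange}.\end{proof}

To iterate this inequality, we must turn the batch $x+J$ back into one with a Poisson term. Concavity allows this whenever the next lemma applies.

\begin{lemma}\label{lem:cx}
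Let $\tau\le L$ be a stopping time, where $L$ is a constant. Let $X$ be adapted, right-continuous and nondecreasing on $[0,\tau]$, with $X(0)=0$ and jumps of size at most $1$. Suppose that $X(t\wedge\tau)-\theta(t\wedge\tau)$ is a martingale. Then, for every concave Lipschitz function $f$ on $[0,\infty)$,
\[
\E f\big(X(\tau)+\Poi(\theta(L-\tau))\big)\ \ge\ \E f\big(\Poi(\theta L)\big),
\]
where the Poisson variable on the left is conditionally independent of $X$ given $\tau$.
\end{lemma}
\begin{proof}See \ref{app:exchange}.\end{proof}

\subsection{Step 4(a): Exponential Swapping Times}

Consider one station and drop its index. Define
\[
\gamma_n=\frac{P_N}{P_n}\in(0,1],\qquad x(n)=\sum_{j=n}^{N-1}\gamma_j\in[0,R-1].
\]
Multiplying \eqref{eq:Pn} by $\lambda P_N$ gives
\begin{equation}\label{eq:drift}
\lambda(1-\gamma_n)+\nu_n\gamma_{n-1}=\theta,\qquad 0\le n\le N .
\end{equation}
The first term vanishes at $n=N$, and the second is read as zero at $n=0$.

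Let $n(t)$ be the number of EVs in the \textit{stationary} free queue. Fix $t$ and look backward from it, setting
\[
X(u)=A^0(t)-A^0(t-u)+x(n(t-u))-x(n(t)),\qquad 0\le u\le t,
\]
in its right-continuous version. By reversibility, $u\mapsto n(t-u)$ is the same birth--death chain. Its jump from $n$ to $n+1$ has rate $\lambda$, is a departure in real time, and raises $X$ by $1-\gamma_n$. Its jump from $n$ to $n-1$ has rate $\nu_n$, is an arrival in real time, and raises $X$ by $\gamma_{n-1}$. Thus $X$ is nondecreasing with jumps of size at most $1$. By \eqref{eq:drift}, $X(u)-\theta u$ is a martingale for every value of $n(t)$. By the Markov property, this remains true given the whole path after time $t$.

Now take independent stationary free queues at all stations, and let $x(n(t))$ denote the vector of their batch sizes. Fix a horizon $t_*=m\delta$, with $m$ an integer and $\delta\le1$, and let $\omega$ consist of the departures in $(0,t_*]$. With independent $Y_i=\Poi(\theta_i\delta)$, put
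\[
\Psi_l=\E W\big(x(n(l\delta))+Y;\ \omega^{l\delta}\big),\qquad 0\le l\le m .
\]
Let $s=l\delta$ and $t=s+\delta\le t_*$, and let $J$ count the departures in $(s,t]$. Apply Lemma \ref{lem:exchange} conditionally on the paths of the free queues. Since $\lceil x_i\rceil\le R_i-1$, the event $\Xi\not\le R$ requires $Y_i+J_i\ge2$ for some $i$. Also, $J_i$ is stochastically at most $\Poi(S_i\nu_i\delta)$. The error term therefore has mean $O(\delta^2)$, uniformly in $l$ and $t_*$. Since $x(n(s))+J=x(n(t))+X(\delta)$, we obtain
\[
\Psi_l\ge\Theta\delta+\E W\big(x(n(t))+X(\delta);\ \omega^{t}\big)-O(\delta^2).
\]
Given the paths from time $t$ onward, the coordinates of $X(\delta)$ are independent. By \eqref{eq:W} and Lemma \ref{lem:cx} with $\tau=L=\delta$, replacing them one at a time by the $Y_i$ does not increase the expectation. Hence
\[
\Psi_l\ge\Theta\delta+\Psi_{l+1}-O(\delta^2).
\]

We have $\Psi_m\ge0$. By Lemma \ref{lem:concave}(a) and (b), $\Psi_0\le\E V(z_0;\omega)+c$, where $c$ depends on neither $t_*$ nor $\delta$. Summing over $l$ and letting $m\to\infty$ with $t_*$ fixed gives
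\[
\E V(z_0;\omega)\ge\Theta t_*-c .
\]
A stationary free queue and an initially empty one can be coupled to agree after a finite expected number of departures. Each unmatched demand changes $V$ by at most $D$. The inequality thus holds for initially empty free queues as well, with another constant. Lemma \ref{lem:pool} and \eqref{eq:Theta} now give Theorem \ref{thm:net} and the upper bound in Theorem \ref{thm:main}.

\subsection{Step 4(b): IFR Swapping Times}

Here $M=1$ and $D=1$. In place of reversibility we use regeneration. Start the free queue empty, and let $\tau$ be the end of its first busy period.

\begin{lemma}\label{lem:ifr}
If $F$ is IFR, then $\tau$ has an exponentially decaying tail. Moreover, there is an adapted, right-continuous, nondecreasing process $X$ on $[0,\tau]$ with jumps of size at most $1$, such that $X(t\wedge\tau)-\theta(t\wedge\tau)$ is a martingale and
\[
X(0)=0,\qquad X(t)\le A^0(t)+N,\qquad X(\tau)=A^0(\tau).
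\]
\end{lemma}
\begin{proof}See \ref{app:ifr}.\end{proof}

Put $L=R/(2\theta+2\lambda)$ and $\tau'=\tau\wedge L$. Cut every regeneration cycle after at most $L$ time units, and let $\omega_{(j)}$ be the concatenation of the first $j$ shortened cycles. It arises from the true cycles by deleting demands and then removing intervals without demands. Neither operation increases $V$.

Write $W_j(x)=\E W(x;\omega_{(j)})$ and $\Psi_j=\E W_j(\Poi(\theta L))$. Condition on the cycles and apply Lemma \ref{lem:exchange} to $\omega_{(j+1)}$, with $t=\tau'$, $J=A^0(\tau')$ and the random batch $x=\Poi(\theta(L-\tau'))$. Then $x+Y$ is $\Poi(\theta L)$, independently of the free queue. Also, $J$ is at most the number of arrivals in $[0,L]$, so $\Xi$ is stochastically at most $\Poi(R/2)$. The mean error is thus at most $\eta=(R/2)\,\Pb(\Poi(R/2)\ge R)$.

Since the later cycles are independent of the first,
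\begin{align*}
\Psi_{j+1}&\ge\Theta\,\E\tau'+\E W_j\big(A^0(\tau')+x\big)-\eta\\
&\ge\Theta\,\E\tau'+\E W_j\big(X(\tau')+x\big)-N\Pb(\tau>L)-\eta\\
&\ge\Theta\,\E\tau'+\Psi_j-N\Pb(\tau>L)-\eta .
\end{align*}
The second line uses \eqref{eq:W} and Lemma \ref{lem:ifr}, and the third uses Lemma \ref{lem:cx}.

We have $\Psi_0\ge0$, and the pool serves at least $\Psi_j-\theta L$ demands on average during the first $j$ true cycles. Take $j=\lfloor t/\E\tau\rfloor$. By the law of large numbers in $L^1$, the expected number of demands between time $t$ and the end of cycle $j$ is $o(t)$. Lemma \ref{lem:pool} and $\Theta\le\theta$ therefore give
\[
T_G\ge\Theta-\frac{\theta\,\E(\tau-L)^++N\Pb(\tau>L)+\eta}{\E\tau}.
\]
The fraction decays exponentially in $R$ and does not involve $G$, $B$ or $C$. This proves the upper bound in Theorem \ref{thm:ifr}.

\subsection{Step 5: The Lower Bound}

Let $F$ be arbitrary. For $p\in(0,1)$, let a charge be instantaneous with probability $1-p$ and \textit{long} with probability $p$, where long charges are exponential with rate $p\mu$. This distribution $G_p$ has mean $1/\mu$. Call the number of long charges in progress the \textit{level}. It is at most $\bar k=\min\{B,C\}$.

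Choose a sequence of horizons tending to infinity along which the following expected time averages converge: the fraction $\pi_k$ of time at level $k$, and the number $T_k$ of swaps completed at level $k$ per unit of total time. Long charges start and end at the same long-run rate, so
\begin{equation}\label{eq:little}
T_{G_p}\le\sum_kT_k=\mu\sum_kk\pi_k .
\end{equation}

At a level $k<\bar k$ no DB waits, so each completed swap raises the level with probability $p$. The end of a long charge lowers the level unless one of at most $B$ waiting DBs turns out to be long. Balancing the crossings between $k$ and $k+1$ gives
\begin{equation}\label{eq:cross}
T_k\ge(1-p)^B(k+1)\mu\,\pi_{k+1},\qquad k<\bar k .
\end{equation}

Fix $L>0$ and consider a window $(s,s+L]$. Given the past, the expected number of swaps in it is at most $N+\E A^0(L)$, where the free queue starts empty. This follows from Lemma \ref{lem:mono}, by removing the battery constraint and finishing all EVs present at time $s$ at once.

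The number of swaps in the window is also at most $N$ plus the number of arrivals in it. The level changes during the window with probability $O(p)$, uniformly in $s$. By the Cauchy--Schwarz inequality, this event contributes $O(\sqrt p)$ swaps in expectation. Averaging over $s$ yields
\begin{equation}\label{eq:window}
L\,T_k\le\big(N+\E A^0(L)\big)\pi_k+O(\sqrt p).
\end{equation}

Let $\pi^*$ be a limit point of $\pi$ as $p\to0$. Combine \eqref{eq:cross} and \eqref{eq:window}, let $p\to0$, and then let $L\to\infty$. This gives $(k+1)\pi^*_{k+1}\le a\pi^*_k$ for $k<\bar k$. Thus $\pi_k^*/(a^k/k!)$ is nonincreasing, and $\pi^*$ is stochastically below the Poisson distribution with mean $a$ conditioned on $\{0,\dots,\bar k\}$. The latter has mean $a(1-\Erl(\bar k,a))$. By \eqref{eq:little}, $\liminf_{p\to0}\Delta_{G_p}\ge\Erl(\bar k,a)$. This completes the proofs of Theorems \ref{thm:main} and \ref{thm:ifr}.

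\section{Numerical Evaluations}\label{sec:num}

We evaluate the bounds on the main example of \cite{tan}, which has exponential swaps and $N=12$, $S=2$, $\lambda=1/30$, $\nu=1/90$, $\mu=1/3600$. Recursion \eqref{eq:Pn} gives $\Pn\approx0.3355$ and $a\approx79.74$. The sum in \eqref{eq:R} is about $9.75$, so $R=11$.

With exponential charging, $C=80$ is enough for the blocking probability to approach $0.3355$ as $B\to\infty$. However, $\Erl(80,a)\approx0.082$. The worst-case blocking probability with $80$ chargers is therefore about $0.39$ or more, for every $B$.

For the target $\varepsilon=1\%$ we have $k_\varepsilon=96$. A distribution-free design thus needs at least $96$ chargers and $96$ batteries, while $107$ chargers and $109$ batteries suffice.

In this example, most of these batteries are needed whatever the distribution is. The swap completions are selected, without knowledge of unused charging times, from a Poisson process with rate $S\nu$. They form a feasible set of dispatches for a pool of $B$ batteries. By Lemma \ref{lem:concave}(b), serving every possible demand is at least as good, so $T_G\le S\nu(1-\Erl(B,S\nu/\mu))$ for every $G$. Here $S\nu/\mu=80$ and $\Erl(94,80)\approx0.0137$, whereas the target requires $\Erl(B,80)$ to be at most about $0.0132$. Hence no charging-time distribution meets the target with fewer than $95$ batteries.

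\section{Conclusions}\label{sec:concl}

We have shown that a BSCS with Poisson arrivals can be planned from its mean charging time alone. Erlang's formula, evaluated at the load offered by the free EV-queue, gives the worst-case requirement up to a bounded reserve for exponential swaps and a logarithmic reserve for IFR swaps. The same argument gives a product-form throughput guarantee for networks with exponential swaps, ample chargers and Markovian routing. We do not know whether the reserve $R$ can be removed from Theorem \ref{thm:main}, or whether a bounded reserve suffices for all IFR swapping times.

\appendix

\section{Proofs of Lemma \ref{lem:mono} and Lemma \ref{lem:pool}}\label{app:reduction}

\textbf{First, we prove Lemma \ref{lem:mono}.} Compare any schedule with an MQN whose durations are equal or shorter. We use induction on the starts of the schedule, in the order in which they occur. Each start is justified by completions of tasks that started earlier. By the induction hypothesis, the MQN started those tasks no later, and so completed them no later. The right-hand sides of \eqref{eq:sched} are nondecreasing in the set of completed tasks. Hence the MQN also makes the present start no later.

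If one duration is lengthened by $y$, keep all starts up to and including that task, and postpone all later starts by $y$. This is a schedule for the new lists, so the first part applies. The proof for the free queue is identical.

\textbf{Second, we prove Lemma \ref{lem:pool}.} We construct a schedule that follows a virtual free queue at each station, fed by the same arrivals. Give each SS one FB, form the pool from the other batteries, and leave any surplus unused. The real station admits EVs whenever it has room, and obeys two rules.
\begin{itemize}
\item When the virtual queue starts a service at an SS, the real SS starts a swap of the same duration if it holds an FB. Otherwise it stays idle.
\item When that virtual service ends, the real SS holds a DB in either case. If a pool battery is idle at the station, the SS takes it, and the DB starts charging in its place.
\end{itemize}

Real departures occur only at virtual departures, and the real station refuses an EV only when it is full. It therefore always holds at least as many EVs as the virtual queue, so an EV is available for every prescribed swap. Only pool batteries are being charged, so a single station uses at most $C$ chargers. Thus \eqref{eq:sched} holds.

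The schedule can be built from the lists of the MQN. Generate arrivals from the admission list while the real station has room, and from an auxiliary Poisson process while it is full. Take a virtual service time from the swap list if a real swap accompanies it, and from an auxiliary i.i.d.\ list otherwise. Each source is chosen before its next value is seen. Hence, even given all the lists of trips, the virtual queues are independent free queues. In particular, their departures are independent of those lists.

By the second rule, the pool serves exactly the demand sequence of virtual departures. Each dispatch uses a DB produced by a different real swap at that station. The schedule therefore completes at least $\E V(z_0;\omega_t)$ swaps at $i_0$ by time $t$ in expectation. By Lemma \ref{lem:mono}, so does the MQN. \qed

\section{Proof of Lemma \ref{lem:concave}}\label{app:concave}

We first prove three properties together: monotonicity in the remaining times, $g_i\ge0$, and (c). They hold for the empty sequence, where $V=0$. Every demand sequence is built from the empty one by delaying all demands and by adding a demand at time $0$. We check that both operations $V\mapsto V'$ preserve the properties.

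\textbf{Delay by $t$.} Here $V'$ is $V$ composed with the map $(i,r)\mapsto(i,(r-t)^+)$ in each argument. Monotonicity is preserved. The map fixes idle states and shortens a trip drawn from $\Gamma_i$, so gains remain nonnegative. It sends measures of mass zero to measures of mass zero, so (c) is preserved.

\textbf{A demand at station $j$.} Suppose first that the undisplayed batteries $z$ include one that is idle at $j$. By symmetry we may dispatch that one. As a function of the displayed states, $V'$ is then $w_j$ plus an average of $V$ over new values of $z$. All three properties are preserved.

Suppose now that $z$ has no battery idle at $j$. With one battery displayed,
\[
V'(u,z)=V(u,z)+\ind\{u=j\}\,g_j(z).
\]
Only the value at the idle state $j$ has changed, and it has not decreased. This preserves monotonicity, and also $g_i\ge0$ for $i\ne j$. For $i=j$ we have
\[
w_j+V'(\Gamma_j,z)\ge w_j+V(\Gamma_j,z)=V'(j,z).
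\]

With two batteries displayed, let $\Lambda u=\delta_u$ for $u\ne j$ and $\Lambda j=\Gamma_j$. Checking the cases in which neither, one or both batteries are idle at $j$ gives
\begin{align*}
V'(u,u',z)={}&V(\Lambda u,\Lambda u',z)+w_j\big(\ind\{u=j\}+\ind\{u'=j\}\big)\\
&-\ind\{u=j\}\,\ind\{u'=j\}\,g_j(\Gamma_j,z).
\end{align*}
Integrate against $\alpha\otimes\alpha$. The middle term vanishes because $\alpha$ has mass zero. The measure $\tilde\alpha=\int\Lambda u\,\alpha(du)$ also has mass zero, so
\[
V'(\alpha,\alpha,z)=V(\tilde\alpha,\tilde\alpha,z)-\alpha(\{j\})^2\,g_j(\Gamma_j,z)\le0 .
\]

\textbf{The constant $D$.} Monotonicity and $g_i\ge0$ give $V(i,z)\le1+\sum_jq_{ij}V(j,z)$. Let $\ell_{ij}$ be the mean number of steps that the routing chain needs to reach $j$ from $i$, with $\ell_{ii}=0$. Iterating the inequality until the chain reaches $j$ gives $V(i,z)\le V(j,z)+\ell_{ij}$. Consequently,
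\[
g_i(z)\le1+\sum_jq_{ij}\big(V(j,z)-V(i,z)\big)\le1+\max_{j,j'}\ell_{jj'} .
\]
We take $D=1+\max_{j,j'}\ell_{jj'}$. \qed

\section{Proofs of Lemma \ref{lem:exchange} and Lemma \ref{lem:cx}}\label{app:exchange}

\textbf{First, we prove Lemma \ref{lem:exchange}.} Rounding commutes with integer shifts, and the error term is nondecreasing in $x$. We may therefore assume that $x$ is integral.

Let $Y$ count independent Poisson demands on $(0,t]$. Condition on their epochs and on the initial configuration $z$, which is independent of them. Consider two experiments started from $z$.
\begin{itemize}
\item \textit{Early:} dispatch the batch $x+Y$ at time $0$, and then serve $\omega$.
\item \textit{Late:} let the reference batteries alone serve the Poisson demands during $(0,t]$. Dispatch the batch $x+J$ from the whole pool at time $t$, and then serve the demands of $\omega$ after $t$.
\end{itemize}
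Let $V_{\rm e}$ and $V_{\rm l}$ be their conditional expected rewards. Then $\E V_{\rm e}=\E W(x+Y;\omega)$. Since the reference network is stationary, $\E V_{\rm l}=\Theta t+W(x+J;\omega^t)$.

Suppose that $x+Y+J\le R$. We claim that $V_{\rm e}\ge V_{\rm l}$. For each station take i.i.d.\ trips $\xi_{i,1},\dots,\xi_{i,Y_i}$. The late experiment uses them in order for the Poisson demands that it serves, say the first $Y_i'$ of them. The early experiment uses all of them for the part $Y_i$ of its batch.

Given $Y'$ and the trips used in the late experiment, the remaining trips are still independent with distributions $\Gamma_i$. By Lemma \ref{lem:concave}(b), cancelling them in the early experiment does not increase its expected reward.

After this cancellation, the reserve is large enough for the early experiment to dispatch the part $x$ of its batch and to serve all $J$ demands. It is also large enough for the late experiment to dispatch its whole batch $x+J$. Give these $x+J$ dispatches the same new trips in both experiments. By time $t$, the two experiments have then started the same trips and earned the same reward. They have equally many batteries at or bound for each station.

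Every trip started no later in the early experiment. A trip that is unfinished there at time $t$ is therefore also unfinished in the late experiment, with at least as much time remaining. All other batteries of the early experiment are idle. So the batteries can be matched, station by station, with remaining times that are no larger in the early experiment. Lemma \ref{lem:concave}(a) proves the claim.

If $x+Y+J\not\le R$, let $V_0$ be the expected reward from $z$ when nothing is dispatched during $[0,t]$ and the demands of $\omega$ after $t$ are then served. By Lemma \ref{lem:concave}(b), each dispatch during $[0,t]$ adds between $0$ and $D$ to the expected reward. Hence $V_{\rm e}\ge V_0\ge V_{\rm l}-D|\Xi|$. Taking expectations proves the lemma.

\textbf{Second, we prove Lemma \ref{lem:cx}.} By uniform approximation we may assume that $f$ is continuously differentiable. Put
\[
\varphi(t,y)=\E f\big(y+\Poi(\theta(L-t))\big),\qquad \nabla\varphi(t,y)=\varphi(t,y+1)-\varphi(t,y).
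\]
Then $\partial_t\varphi=-\theta\nabla\varphi$. Concavity gives $\partial_y\varphi\ge\nabla\varphi$, and $\varphi(t,y+b)-\varphi(t,y)\ge b\,\nabla\varphi(t,y)$ for $0\le b\le1$. Since $X$ is nondecreasing with jumps of size at most $1$, the change-of-variables formula yields
\[
\varphi(\tau,X(\tau))-\varphi(0,0)\ge\int_{(0,\tau]}\nabla\varphi(t,X(t-))\,d\big(X(t)-\theta t\big).
\]
The integrand is bounded and predictable, so the integral has mean zero. \qed

\section{Proof of Lemma \ref{lem:ifr}}\label{app:ifr}

Choose $y$ with $F(y)>0$. Given the history of the free queue, the remaining swapping times are independent and stochastically at most $F$. The queue therefore empties within time $Ny$ with probability at least $e^{-\lambda Ny}F(y)^N$. The initial idle period is exponential, so $\tau$ has an exponentially decaying tail. By the renewal-reward theorem, $\E[A^0(\tau)-\theta\tau]=0$.

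\textbf{The relative value.} Let a state $s$ list the number of EVs and the remaining times of the swaps in progress. Let $\tau_0$ be the time needed to reach the empty state $\emptyset$, and set
\[
h(s)=\E_s\big[A^0(\tau_0)-\theta\tau_0\big],\qquad d_t(s)=\E_sA^0(t).
\]
In particular, $h(\emptyset)=0$. By regeneration,
\[
d_t(s)-d_t(\emptyset)=\E_s\big[A^0(t\wedge\tau_0)+d_{(t-\tau_0)^+}(\emptyset)-d_t(\emptyset)\big].
\]
For fixed $u$, the difference $d_t(\emptyset)-d_{(t-u)^+}(\emptyset)$ lies in $[0,N+\lambda u]$ and has Ces\`aro limit $\theta u$. By dominated convergence, $h(s)$ is the Ces\`aro limit of $d_t(s)-d_t(\emptyset)$.

An initial state can be encoded in the lists by admissions of duration zero and by swapping times equal to the remaining times. Lemma \ref{lem:mono} then gives two facts, in which the duration of any newly started swap is averaged over $F$.
\begin{enumerate}
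\item[(i)] Shortening a remaining time by $y$ raises $h$ by an amount in $[0,\theta y]$.
\item[(ii)] Admitting an EV at once, or completing a swap at once, does not lower $A^0+h$.
\end{enumerate}
Completing all swaps one after another shows that $h\le N$.

\textbf{The process $X$.} Average $h$ over the remaining times given the ages of the swaps, and from now on let the state record these ages. At an age $u$ with $F(u)=1$, the remaining time is taken to be zero.

For ages $u<u'$, the IFR property lets us couple the remaining times so that the older swap ends no later. The means differ by at most $u'-u$, because age plus mean remaining time is nondecreasing. By (i), $h$ is nondecreasing and $\theta$-Lipschitz in each age.

Let $s(t)$ be the state at time $t$, and put $X(t)=A^0(t)+h(s(t))$. In the natural filtration of the queue,
\[
X(t\wedge\tau)-\theta(t\wedge\tau)=\E\big[A^0(\tau)-\theta\tau\mid\mathcal F_t\big],
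\]
which is a martingale. Between events, $X$ is continuous and nondecreasing. By (ii), its jumps are nonnegative. Simultaneous arrivals or departures have probability zero: each event time is a Poisson epoch plus finitely many swapping times, and two simultaneous events would stem from different Poisson epochs.

It remains to bound the jumps. A departure followed at once by an admission restores the state, except that one age is reset to zero. The same is true of an admission followed at once by a departure, if all SSs were busy. If an SS was idle, an admission followed at once by the completion of the new swap restores the state exactly. In each case the pair of events raises $A^0$ by $1$ and does not raise $h$. Both jumps are nonnegative, so each is at most $1$. \qed

\end{document}
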